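# On the Sharp Inflation Factors of Bootstrap Confidence Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that Efron's bootstrap can understate the sampling variability of an estimator only by a universal factor. For every measurable estimator with values in a separable Hilbert space, a ball of bootstrap probability $1-\alpha$, enlarged by any factor above $\sqrt e$, contains a fixed nonrandom point except with probability $O(\alpha^b+e^{-bn})$ for some $b>0$. The bound is uniform in the estimator, the distribution and the dimension. In an arbitrary separable metric space the same holds with the factor $5$. Both constants are optimal: support vector machines require the first, and confidence bands require the second.

## 1 Introduction

Christmann, Salibián-Barrera and Van Aelst [5], extending [7], proved that the bootstrap approximation $\mathfrak L_n(S;\mathrm P_n)$ of the distribution $\mathfrak L_n(S;\mathrm P)$ of an estimator $S(\mathrm P_n)$ is qualitatively robust if the sample space is compact and the operator $S$ is continuous; see also [17]. Their operator may take values in any complete separable metric space. Under continuity both distributions shrink to the point $S(\mathrm P)$, and the theorem does not compare their spreads.

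This paper asks how much more concentrated $\mathfrak L_n(S;\mathrm P_n)$ can be than $\mathfrak L_n(S;\mathrm P)$. Can an estimator look stable under resampling and yet vary widely from sample to sample? We show that the discrepancy is limited by a constant, with no assumption on $S$ beyond measurability. We determine this constant for Hilbert spaces and for general metric spaces.

Earlier guarantees restrict the estimator or concern a different quantity. Nonasymptotic bootstrap regions are known for means and empirical processes [2, 12]. Nonlinear statistics are treated under stability conditions in [3], and support vector machines (SVMs) with smooth losses in [4]. Huggins and Miller [11] proposed to judge confidence sets by whether they overlap on independent samples, and studied this for bagged posteriors in Gaussian and regular models. The assumption-free results of [15, 16] bound the effect of deleting one observation on a bagged estimator with bounded values.

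Closest to our Hilbert space result is the inequality
$$\mathbb E\|S(\mathrm P_n)-\mathbb ES(\mathrm P_n)\|^2\le(1-1/n)^{-n}\,\mathbb E\|S(\mathrm P_n^*)-S(\mathrm P_n)\|^2,$$
where $\mathrm P_n^*$ is the empirical measure of a resample. It follows from the decomposition used by Efron and Stein [9]. It needs second moments and averages over all samples, so it does not control the error by the radius computed from the sample at hand.

Section 2 states the general results, Section 3 treats SVMs, and Section 4 contains the proofs.

## 2 On the Inflation of Bootstrap Balls

We write $[n]=\{1,\dots,n\}$. The closed ball with centre $c$ and radius $r$ is $B(c,r)$, and $\mathcal M_1(\mathcal Z)$ is the set of Borel probability measures on $\mathcal Z$ with the weak topology.

**Assumption 1.** Let $\mathcal Z$ be a Polish space, $(\mathcal W,d)$ a separable metric space, and $S:\mathcal M_1(\mathcal Z)\to\mathcal W$ a Borel map. Let $Z=(Z_1,\dots,Z_n)$ have distribution $\mathrm P^n$ and empirical measure $\mathrm P_n$.

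A *resampling scheme* provides, for each $n$, exchangeable weights $w_1,\dots,w_n\ge0$ which sum to one and are independent of $Z$. Put $\mathrm P_n^*=\sum_iw_i\delta_{Z_i}$ and $I=\{i:w_i>0\}$. Let $\mathfrak L_n(S;\mathrm P_n)$ be the conditional distribution of $S(\mathrm P_n^*)$ given $Z$. We assume that the scheme has an *omission rate* $q\in(0,1)$, meaning that
$$\limsup_{n\to\infty}\frac1n\log\Pr\Big(\Big|\frac{|I|}n-(1-q)\Big|>\delta\Big)<0\qquad\text{for all }\delta>0 .$$

Efron's bootstrap [8] has $q=1/e$, by the bounded differences inequality. Drawing $m\sim\tau n$ observations gives $q=e^{-\tau}$ with replacement and $q=1-\tau$ without replacement.

**Definition 2.** Let $\alpha\in(0,1)$. A *bootstrap ball of level $1-\alpha$* is given by Borel maps $c:\mathcal Z^n\to\mathcal W$ and $r:\mathcal Z^n\to[0,\infty)$ such that, for every sample,
$$\mathfrak L_n(S;\mathrm P_n)\big(B(c(Z),r(Z))\big)\ge1-\alpha .$$
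The *standard ball* has centre $S(\mathrm P_n)$ and the smallest such radius. We abbreviate $c=c(Z)$ and $r=r(Z)$, and write $c',r'$ for the values on an independent copy of $Z$.

The constants in the next two theorems do not depend on $n$, $\alpha$, $\mathcal Z$, $\mathcal W$, $S$, $\mathrm P$ or the ball.

**Theorem 3.** *Let Assumption 1 hold, let $\mathcal W=H$ be a separable Hilbert space, and let $\kappa>q^{-1/2}$. There are $C,b>0$, depending only on $\kappa$ and the scheme, such that for every bootstrap ball of level $1-\alpha$ some nonrandom $\theta\in H$ satisfies*
$$\Pr\big(\|c-\theta\|>\kappa r\big)\le C(\alpha^b+e^{-bn}).\tag{1}$$
*One may take any minimizer of*
$$\Phi(\theta)=\mathbb E\big[(\|c-\theta\|-\kappa r)_+-(\|c\|-\kappa r)_+\big].\tag{2}$$

Thus $\theta$ is a spatial median of the enlarged balls. The subtracted term removes the need for moments, as it does for the shifted losses of [6]. Theorem 10 shows that $q^{-1/2}$ is optimal.

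**Theorem 4.** *Let Assumption 1 hold and put $K=\lfloor1/q\rfloor+1$. There are $C,b>0$, depending only on the scheme, such that every bootstrap ball of level $1-\alpha$ has the following properties.*

*(i) For some nonrandom $\theta\in\mathcal W$, we have $\Pr\big(d(c,\theta)>(2K-1)r\big)\le C(\alpha^b+e^{-bn})$.*

*(ii) We have $\Pr\big(d(c,c')>K(r+r')\big)\le C(\alpha^b+e^{-bn})$.*

**Theorem 5.** *Fix a scheme with omission rate $q$, put $K'=\lceil1/q\rceil$, and let $\alpha,\delta\in(0,1)$. For all large $n$ there are a finite set $\mathcal Z$, a distribution $\mathrm P$, and a Borel operator $S$ with values in some $(\mathbb R^D,\|\cdot\|_\infty)$ whose standard ball satisfies*

*(i) $\sup_\theta\Pr\big(\|c-\theta\|_\infty\le\kappa r\big)\le\delta$ for all $0<\kappa<2K'-1$;*

*(ii) $\Pr\big(\|c-c'\|_\infty\le\kappa(r+r')\big)\le\delta$ for all $0<\kappa<K'$.*

We have $K=K'$ unless $1/q$ is an integer. For Efron's bootstrap $K=K'=3$. So two independent confidence bands meet with high probability once their widths are tripled, but covering any fixed function can require the factor $5$.

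Theorems 3 and 4(i) immediately answer the question of the introduction.

**Corollary 6.** *Consider Efron's bootstrap and the standard ball. Let $\kappa=5$, or let $\kappa>\sqrt e$ if $\mathcal W$ is a Hilbert space. Then there is $\theta\in\mathcal W$ such that*
$$\mathfrak L_n(S;\mathrm P)\big(B(\theta,\kappa\rho)\big)\ge\Pr(r\le\rho)-C(\alpha^b+e^{-bn})\qquad\text{for all }\rho\ge0 .$$

**Remark 7.** The theorems control variability, not bias, and they do not give nominal coverage. Both limitations are unavoidable. Take Efron's bootstrap, $\mathcal Z=\{0,1\}$ and $S(\nu)=\mathbf 1\{\nu(\{1\})>0\}$.

If $\mathrm P(\{1\})=1/n$, the standard ball is $\{0\}$ with probability tending to $1/e$. Hence $\theta$ cannot be replaced by $S(\mathrm P)$, or by the mean or the median of $S(\mathrm P_n)$.

Now let $j\in\mathbb N$, $\alpha=e^{-j}$ and $\mathrm P(\{1\})=j/(en)$. The ball is $\{0\}$ if the sample contains no ones, and $\{1\}$ if it contains at least $j$ ones. Both events have limiting probability at least $\alpha^{1/e}/(e\sqrt j)$. So $b\le1/e$, whatever the inflation factor. Our proofs give much smaller exponents, and we claim optimality only for the inflation factors.

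## 3 On the Inflation of Bootstrap Balls for SVMs

We use the setting of [5], but let the regularization parameter depend on the data.

**Assumption 8.** Let $\mathcal Z=\mathcal X\times\mathcal Y$, where $\mathcal X$ is a compact metric space and $\mathcal Y\subset\mathbb R$ is compact. The loss $L:\mathcal Z\times\mathbb R\to[0,\infty)$ is continuous, and it is convex and uniformly Lipschitz in its last argument. Put $L^\star(x,y,t)=L(x,y,t)-L(x,y,0)$. The kernel $k$ on $\mathcal X$ is continuous and has reproducing kernel Hilbert space $H$. Finally, $\lambda$ is a Borel map from $\mathcal M_1(\mathcal Z)$ into a countable subset of $(0,\infty)$.

**Definition 9.** The *SVM operator* is
$$S(\nu)=\arg\min_{f\in H}\int L^\star(x,y,f(x))\,d\nu(x,y)+\lambda(\nu)\|f\|_H^2 .$$

The loss need not be differentiable, and $k$ and $\lambda$ may change with $n$.

**Theorem 10.** *Fix a scheme with omission rate $q$.*

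*(i) Under Assumption 8, bootstrap balls for $S$ in $H$ satisfy (1) for every $\kappa>q^{-1/2}$. Bootstrap balls for $S$ in the supremum norm satisfy the conclusions of Theorem 4.*

*(ii) Let $0<\kappa<q^{-1/2}$ and $\alpha,\delta\in(0,1)$. For all large $n$ there are a distribution $\mathrm P$ on $[0,1]\times\{-1,1\}$ and constants $\lambda,\gamma>0$ with the following property. For the hinge loss and the Gaussian kernel $k(x,x')=e^{-\gamma(x-x')^2}$, the standard ball satisfies*
$$\sup_{\theta\in H}\Pr\big(\|S(\mathrm P_n)-\theta\|_H\le\kappa r\big)\le\delta .$$

The operators in (ii) are continuous and fall under the robustness theorem of [5]. They nevertheless need the largest inflation factor possible in a Hilbert space.

## 4 Proofs

### 4.1 Proofs of the results in Section 2

We need three lemmas. A *$p$-subset* of $[n]$ contains each index independently with probability $p$. Its distribution is denoted by $\mathrm B_p$. The first lemma replaces the scheme by a $p$-subset.

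**Lemma 11.** *Let $1-q<p<1$. There are $C_0,b_0>0$, depending only on $p$ and the scheme, and a measurable $\mathcal W$-valued map $T(z,J,\omega)$ of $z\in\mathcal Z^n$, $J\subset[n]$ and a random seed $\omega$, with the following properties. The map depends on $z$ only through $(z_i)_{i\in J}$. If $J$ is a $p$-subset independent of $\omega$, then for every bootstrap ball of level $1-\alpha$ and every $z$,*
$$\Pr\big(T(z,J,\omega)\notin B(c(z),r(z))\big)\le\beta:=\alpha+C_0e^{-b_0n}.\tag{3}$$

**Proof.** The seed consists of the weights $w$ and an independent uniform ordering of $[n]$. If $|I|\le|J|$, use the ordering to choose a uniform injection $\iota:I\to J$, and put $T=S(\sum_{i\in I}w_i\delta_{z_{\iota(i)}})$. Otherwise let $T$ be a fixed point of $\mathcal W$.

Given $w$ and the event $|I|\le|J|$, the map $\iota$ is a uniform injection of $I$ into $[n]$. By exchangeability, moving the weights by a uniform injection into $[n]$ does not change their distribution. So the probability in (3) is at most $\alpha+\Pr(|I|>|J|)$. The last term is exponentially small, by Assumption 1 and Hoeffding's inequality. ∎

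The next lemma is the main tool for Theorem 3. It gives several samples from a possibly non-product distribution which share a plausible subsample, yet obey the correlation bound of the product case. The stepwise maximal coupling and its quadratic cost come from Marton [13]. We mix that coupling with the independent one in order to obtain (b). We write $\mathrm{KL}$ for relative entropy.

**Lemma 12.** *Let $p\in(0,1)$ and $m\ge2$. Let $\mu$ be a probability measure on $\mathcal Z^n$ with $d\mu/d\mathrm P^n\le1/\varepsilon$. There are random elements $X^1,\dots,X^m$ of $\mathcal Z^n$ and a random set $J\subset[n]$ such that:*

*(a) each $X^j$ has distribution $\mu$, and $X_i^1=\dots=X_i^m$ for $i\in J$;*

*(b) if $u:\mathcal Z^n\to H$ is measurable, $\|u\|\le1$ and $\int u\,d\mu=0$, then $\mathbb E\langle u(X^j),u(X^l)\rangle\le p$ for $j\ne l$;*

*(c) $\mathrm{KL}\big(\mathfrak L(X^j,J)\,\|\,\mu\otimes\mathrm B_p\big)\le\frac{8m}{1-p}\log\frac1\varepsilon$ for every $j$.*

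**Proof.** Let $a_i(\cdot\mid x_{<i})$ be the conditional $\mathrm P$-density of the $i$th coordinate under $\mu$. We construct the coordinates in order, and let $\mathcal F_i$ be generated by the first $i$ steps. At step $i$ put
$$a^j=a_i(\cdot\mid X^j_{<i}),\qquad a^\wedge=\min_ja^j,\qquad A=\int a^\wedge\,d\mathrm P,$$
and make one of three moves.

1. With probability $1-p$, draw the $X^j_i$ independently with densities $a^j$.
2. With probability $pA$, draw one point with density $a^\wedge/A$ and use it for all $X^j_i$.
3. With probability $p(1-A)$, draw the $X_i^j$ independently with densities $(a^j-a^\wedge)/(1-A)$.

Put $i\in J$ exactly when move 2 is made. Given $\mathcal F_{i-1}$, the point $X^j_i$ has density $a^j$. This proves (a).

For (b), let $u_i(x_{\le i})$ be the conditional expectation of $u$ under $\mu$ given the first $i$ coordinates. Put $D_i^j=u_i(X^j_{\le i})-u_{i-1}(X^j_{<i})$. For every $j$, these are martingale differences for the joint filtration $(\mathcal F_i)$. Given $\mathcal F_{i-1}$ and move 1, the variables $D_i^j$ and $D_i^l$ are independent, and each has the same distribution as given $\mathcal F_{i-1}$ alone. Keeping only the contribution of move 1 yields
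$$\begin{aligned}\mathbb E\|u(X^j)-u(X^l)\|^2&=\sum_i\mathbb E\|D_i^j-D_i^l\|^2\\&\ge(1-p)\sum_i\big(\mathbb E\|D_i^j\|^2+\mathbb E\|D_i^l\|^2\big)=2(1-p)\int\|u\|^2d\mu .\end{aligned}$$
Expanding the left side gives (b).

For (c), note that given $\mathcal F_{i-1}$ and $X_i^j=z$, the event $i\in J$ has probability $p\,a^\wedge(z)/a^j(z)$. The relative entropy of Bernoulli$(x)$ with respect to Bernoulli$(p)$ is at most $(x-p)^2/(p(1-p))$. Apply the chain rule to the sequence $(X^j_i,\mathbf 1\{i\in J\})_{i\le n}$. By convexity, conditioning on $\mathcal F_{i-1}$ instead of the past of this sequence can only increase each term. Hence
$$\mathrm{KL}\big(\mathfrak L(X^j,J)\,\|\,\mu\otimes\mathrm B_p\big)\le\frac p{1-p}\sum_i\mathbb E\int\frac{(a^j-a^\wedge)^2}{a^j}\,d\mathrm P ,$$
with $0/0=0$. The integrand is at most
$$4\big(\sqrt{a^j}-\sqrt{a^\wedge}\big)^2\le8\sum_{l=1}^m\big(\sqrt{a^l}-1\big)^2 .$$
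Every probability density $a$ satisfies $\int(\sqrt a-1)^2d\mathrm P\le\int a\log a\,d\mathrm P$. Finally, the chain rule gives, for each $l$,
$$\sum_i\mathbb E\int a^l\log a^l\,d\mathrm P=\mathrm{KL}(\mu\|\mathrm P^n)\le\log(1/\varepsilon).$$
This proves (c). ∎

The third lemma is a form of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [14]. We include a proof because we need it on general spaces.

**Lemma 13.** *Let $\eta\in(0,1)$. Let $(U_i,V_i)$, $i\in[n]$, be independent pairs with $\mathfrak L(U_i,V_i)\ge\eta\,\mathfrak L(U_i)\otimes\mathfrak L(V_i)$. Then, for all measurable sets $A$ and $B$,*
$$\Pr(U\in A,\,V\in B)\ge\big(\Pr(U\in A)\Pr(V\in B)\big)^{2/\eta}.$$

**Proof.** Put $s=1-\sqrt{1-\eta}\ge\eta/2$ and $t=s/(1-s)$, so that $(1-\eta)(1+t)=1-s$. It suffices to prove
$$\mathbb Ef(U)g(V)\ge\|f(U)\|_s\|g(V)\|_s$$
for bounded $f,g\ge0$. By integrating out one pair at a time, we may assume $n=1$. We may also assume $\mathbb Eg(V)=1$.

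Write $\mathfrak L(U,V)=\eta\,\mathfrak L(U)\otimes\mathfrak L(V)+(1-\eta)\Pi$. The probability measure $\Pi$ has the same marginals as $\mathfrak L(U,V)$. With $h=\eta+(1-\eta)g$, Hölder's inequality gives
$$\mathbb Efg=\int fh\,d\Pi\ge\|f\|_s\,(\mathbb Eh^{-t})^{-1/t}.$$

Consider the function of the real variable $g\ge0$
$$\psi(g)=\frac{1-h^{-t}}t-\frac{g^s-1}s+\eta(g-1),\qquad\psi'(g)=\eta+(1-\eta)h^{-1-t}-g^{s-1}.$$
For $g\ge1$, the weighted arithmetic–geometric mean inequality gives $\eta+(1-\eta)h^{-1-t}\ge h^{s-1}\ge g^{s-1}$. For $0<g\le1$ we have $g^{1-\eta}\le h\le1$, so $\eta+(1-\eta)h^{-1-t}\le h^{-1-t}\le g^{s-1}$. Thus $\psi\ge\psi(1)=0$, and
$$-\frac1t\log\mathbb Eh^{-t}\ge\mathbb E\frac{1-h^{-t}}t\ge\mathbb E\frac{g^s-1}s\ge\log\|g\|_s .\qquad∎$$

**Proof of Theorem 3.** Choose $p$ with $1-q<p<1-\kappa^{-2}$. Put $\eta=1-\kappa^{-2}-p$ and $m=\lceil2/\eta\rceil$. Take $T$ and $\beta$ from Lemma 11. We may assume $\beta<1$.

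*Step 1: the uncovered samples are balanced around $\theta$.* The function $\Phi$ is convex and $1$-Lipschitz. Its integrand is at least $\max\{-\|\theta\|,\ \|\theta\|-2\|c\|-\kappa r\}$. By dominated convergence, $\Phi(\theta)/\|\theta\|\to1$ as $\|\theta\|\to\infty$. So $\Phi$ has a minimizer $\theta$.

Define the following subsets of $\mathcal Z^n$:
$$E_+=\{\|c-\theta\|>\kappa r\},\qquad E_0=\{\|c-\theta\|=\kappa r>0\},\qquad E_*=\{c=\theta,\ r=0\}.$$
Let $E$ be their union, and assume that $\varepsilon:=\mathrm P^n(E_+)$ is positive. On $E_+\cup E_0$ put $u=(\theta-c)/\|\theta-c\|$. The one-sided derivative of $\Phi$ at $\theta$ in a direction $h$ is
$$\int_{E_+}\langle u,h\rangle\,d\mathrm P^n+\int_{E_0}\langle u,h\rangle_+\,d\mathrm P^n+\mathrm P^n(E_*)\|h\|\ \ge0 .$$
As a function of $h$, this is the support function of the weakly compact convex set
$$\Big\{\int_{E_+}u\,d\mathrm P^n+\int_{E_0}\varphi u\,d\mathrm P^n+\mathrm P^n(E_*)v:\ 0\le\varphi\le1,\ \|v\|\le1\Big\}.$$
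By separation, this set contains $0$.

Write the corresponding $v$ as $\|v\|u_*$ with a unit vector $u_*$. Put $u=u_*$ and $\varphi=\|v\|$ on $E_*$. Put $\varphi=1$ on $E_+$, and let $u$ and $\varphi$ vanish outside $E$. The probability measure $\mu$ proportional to $\varphi\,\mathrm P^n$ then satisfies
$$\mu(E)=1,\qquad d\mu/d\mathrm P^n\le1/\varepsilon,\qquad\int u\,d\mu=0 .$$

*Step 2: intersecting balls have aligned directions.* Suppose that $x^1,\dots,x^m\in E$ and that the balls $B(c(x^j),r(x^j))$ have a common point $y$. We claim that
$$\Big\|\frac1m\sum_ju(x^j)\Big\|^2\ge1-\kappa^{-2}=p+\eta.\tag{4}$$
Averages of this kind also underlie dimension-free Helly theorems, see [1].

If $y=\theta$, then all $x^j$ lie in $E_*$, because $\kappa>1$. The left side of (4) is then $1$.

If $y\ne\theta$, then no $x^j$ lies in $E_*$. Write $\theta-y=sh$ with $s>0$ and $\|h\|=1$, and put $\rho=\|\theta-c(x^j)\|>0$. Then
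$$\kappa^{-2}\rho^2\ge\|y-c(x^j)\|^2=\rho^2+s^2-2\rho s\langle u(x^j),h\rangle .$$
Hence
$$\langle u(x^j),h\rangle\ge\frac{(1-\kappa^{-2})\rho^2+s^2}{2\rho s}\ge\sqrt{1-\kappa^{-2}}$$
for every $j$, and (4) follows.

*Step 3: a common bootstrap replicate.* Apply Lemma 12 to $\mu$. By (b),
$$\mathbb E\Big\|\frac1m\sum_ju(X^j)\Big\|^2\le p+\frac1m\le p+\frac\eta2 .$$
By (4) and Markov's inequality, the balls of $X^1,\dots,X^m$ have a common point with probability at most $(p+\eta/2)/(p+\eta)\le1-\eta/2$.

Take an independent seed $\omega$. By (a), the point $T(X^j,J,\omega)$ is the same for all $j$. So for some $j$ the event
$$T(X^j,J,\omega)\notin B(c(X^j),r(X^j))$$
has probability at least $\eta/(2m)$. If $(X^j,J)$ had distribution $\mu\otimes\mathrm B_p$, this event would have probability at most $\beta$, by (3). The data processing inequality and (c) therefore give
$$\frac\eta{2m}\log\frac1\beta-\log2\le\frac{8m}{1-p}\log\frac1\varepsilon .$$
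Thus $\varepsilon\le2\beta^{(1-p)\eta/(16m^2)}$, which implies (1). ∎

**Proof of Theorem 4.** We join two independent samples by a chain with $K$ links, whose inner members have small radii.

*Step 1: the chain.* We have $K\ge2$ and $1/K<q$. Choose a permutation invariant distribution on the nonempty subsets $\Gamma$ of $[K]$ which gives each of them positive mass. Take it so close to the uniform distribution on singletons that $1-p:=\Pr(1\in\Gamma)<q$. Let $\eta$ be its smallest atom. Take $T$ and $\beta$ from Lemma 11.

Independently for each $i\in[n]$, draw $\Gamma_i$ from this distribution. Cut the path $0,1,\dots,K$ between $j-1$ and $j$ for every $j\in\Gamma_i$. Give each resulting block an independent draw from $\mathrm P$, and let $X_i^j$ be the value of the block containing $j$.

Given all the $\Gamma_i$, each $X^j$ has distribution $\mathrm P^n$, and $X^0$ and $X^K$ are independent. The set $J_j=\{i:j\notin\Gamma_i\}$ is a $p$-subset. It is independent of $X^{j-1}$, and it is independent of $X^j$. With independent seeds put
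$$T_j=T(X^{j-1},J_j,\omega_j)=T(X^j,J_j,\omega_j),\qquad j\in[K].$$
Let $N$ be the event that some $T_j$ lies outside the ball of $X^{j-1}$ or outside the ball of $X^j$. By (3), $\Pr(N)\le2K\beta$.

We will verify the hypothesis of Lemma 13 as follows. Let $F\subset[K]$ be nonempty, and suppose that

- the conditional distribution of $V_i$ given $\Gamma_i$ depends only on $\Gamma_i\setminus F$;
- given any value of $\Gamma_i$ containing $F$, the variable $U_i$ is independent of $V_i$ and has its unconditional distribution.

Since $\Pr(F\subset\Gamma_i\mid\Gamma_i\setminus F)\ge\eta$, it follows that
$$\mathfrak L(U_i,V_i)\ge\eta\,\mathfrak L(U_i)\otimes\mathfrak L(V_i).\tag{5}$$

*Step 2: small inner radii.* Let $\varepsilon\in(0,1)$. Choose $r_0$ with $\Pr(r<r_0)\le\varepsilon\le\Pr(r\le r_0)$, and put
$$G=\{r(X^j)\le r_0\text{ for }1\le j\le K-1\}.$$
For $j=K-2,\dots,1$, inequality (5) holds with $U=X^j$, $V=(X^{j+1},\dots,X^{K-1})$ and $F=\{j+1\}$. Repeated use of Lemma 13 gives $\Pr(G)\ge\varepsilon^a$, where $a\ge1$ depends only on $K$ and $\eta$.

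We may assume $2K\beta<1$, and we now fix $\varepsilon$ by
$$\varepsilon^{a+1}=(2K\beta)^{\eta/2}.\tag{6}$$
Put $R=2(K-1)r_0$. On $G\setminus N$, the triangle inequality along $c(X^0),T_1,c(X^1),T_2,\dots$ gives
$$d(c(X^0),T_K)\le r(X^0)+R,\qquad d(c(X^0),c(X^K))\le r(X^0)+r(X^K)+R.\tag{7}$$

*Step 3: proof of (i).* Put $\pi=\inf_\theta\Pr(d(c,\theta)>r+R)$. Let $Y_i=X_i^K$ if $i\in J_K$, and let $Y_i$ be a dummy symbol otherwise. The pair $(Y,\omega_K)$ determines $T_K$ and is independent of $X^0$.

Inequality (5) holds with $U_i=X_i^0$, $V_i=(X_i^1,\dots,X_i^{K-1},Y_i)$ and $F=\{1\}$. Since $Y_i$ is a component of $V_i$ and is independent of $U_i$, the inequality persists after conditioning on $Y_i$. The coordinates remain independent given $(Y,\omega_K)$. So Lemma 13 yields
$$\Pr\big(G,\ d(c(X^0),T_K)>r(X^0)+R\ \big|\ Y,\omega_K\big)\ge\big(\pi\Pr(G\mid Y)\big)^{2/\eta}.$$
By (7), the event on the left is contained in $N$. Taking expectations and using Jensen's inequality gives $2K\beta\ge(\pi\varepsilon^a)^{2/\eta}$. By (6), $\pi\le\varepsilon$.

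Choose $\theta$ with $\Pr(d(c,\theta)>r+R)\le2\varepsilon$. If $r\ge r_0$, then $r+R\le(2K-1)r$. Hence
$$\Pr\big(d(c,\theta)>(2K-1)r\big)\le3\varepsilon,$$
and (6) gives the stated form of the bound.

*Step 4: proof of (ii).* Inequality (5) holds with $U=(X^0,X^K)$, $V=(X^1,\dots,X^{K-1})$ and $F=\{1,K\}$. Put $\pi'=\Pr(d(c,c')>r+r'+R)$. Lemma 13 and (7) give $2K\beta\ge(\pi'\varepsilon^a)^{2/\eta}$, so $\pi'\le\varepsilon$. If $r,r'\ge r_0$, then $r+r'+R\le K(r+r')$. The probability in (ii) is therefore at most $3\varepsilon$. ∎

**Proof of Theorem 5.** Choose $\bar q\in(q,1)$ with $(K'-1)\bar q<1$. Let $n\ge2$ be so large that $\Pr(|I|<(1-\bar q)n)\le\alpha$. Fix an integer $\ell\ge2/\delta$. Let $\mathcal Z$ be the set of words of length $n^{\ell-1}$ over the alphabet $[M]$, where $M$ is chosen below, and let $\mathrm P$ be uniform.

*Step 1: the operator.* Say that two different words *conflict* if some letter occurs in both. Let $\mathcal V$ be the family of conflict-free subsets of $\mathcal Z$ with at least $(1-\bar q)n$ and at most $n$ elements. Join each member of size $n$ by an edge to each of its proper subsets in $\mathcal V$. Let $\varrho$ be the path distance of this graph, truncated at $4K'$.

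The map $v\mapsto(\varrho(v,v'))_{v'\in\mathcal V}$ embeds $(\mathcal V,\varrho)$ isometrically into $(\mathbb R^{\mathcal V},\|\cdot\|_\infty)$. Let $S(\nu)$ be the image of the support of $\nu$ if this support belongs to $\mathcal V$, and let $S(\nu)=0$ otherwise. If the sample consists of $n$ different words without conflicts, then $r\le1$.

Consider a path $v_0,\dots,v_t$ between two vertices of size $n$. Its length $t$ is even, and its moves alternately delete at most $\bar qn$ words and add words. Since $(K'-1)\bar q<1$,
$$v_i\cap v_0\ne\emptyset\ \text{ if }i\le2K'-2,\qquad v_i\cap v_t\ne\emptyset\ \text{ if }t-i\le2K'-2.\tag{8}$$

*Step 2: proof of (ii).* For large $M$, two independent samples form disjoint vertices of size $n$ with probability at least $1-\delta$. By (8) their distance is then at least $2K'$, whereas $r+r'\le2$.

*Step 3: proof of (i).* Fill the array $[n]^\ell$ with independent uniform letters. For $j\in[\ell]$ and $i\in[n]$, let $X_i^j$ be the word formed by the cells whose $j$th index equals $i$, read in lexicographic order. Each $X^j$ has distribution $\mathrm P^n$.

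For large $M$, all letters in the array differ with probability at least $1-\delta/2$. Suppose that they do. Then each $X^j$ is a vertex of size $n$. For $j\ne l$, every word of $X^j$ conflicts with every word of $X^l$, because the corresponding slices of the array are different and intersect. So no vertex meets both $X^j$ and $X^l$.

By (8), the midpoint of a path of length at most $4K'-4$ from $X^j$ to $X^l$ would meet both. Hence $\varrho(X^j,X^l)\ge4K'-2$. For $\kappa<2K'-1$, the $\ell$ balls $B(c(X^j),\kappa r(X^j))$ in $\mathbb R^{\mathcal V}$ are therefore pairwise disjoint.

For any $\theta$, the expected number of these balls which contain $\theta$ thus satisfies
$$\ell\,\Pr(\|c-\theta\|_\infty\le\kappa r)\le1+\ell\delta/2\le\ell\delta.\qquad∎$$

### 4.2 Proofs of the results in Section 3

**Proof of Theorem 10.** *Part (i).* For constant $\lambda$, the minimizer exists and is unique [6, Thms. 5, 6]. It is continuous as a map from $\mathcal M_1(\mathcal Z)$ to $H$ [10, Thm. 3.3]. Since $\lambda(\cdot)$ is Borel with countably many values, $S$ is Borel. The spaces $H$ and $C(\mathcal X)$ are separable, and $H$ embeds continuously into $C(\mathcal X)$. So Theorems 3 and 4 apply.

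*Part (ii).* Choose $\bar q\in(q,1)$ and $\tau>0$ with
$$\kappa(\sqrt{\bar q}+2\tau)<1-2\tau.\tag{9}$$
Let $n$ be so large that $\Pr(|I|<(1-\bar q)n)\le\alpha/2$. Choose $\lambda\le1/(2n)$ so small that, with probability at least $1-\alpha/2$, all positive weights are at least $2\lambda$. For Efron's bootstrap $\lambda=1/(2n)$ will do. Choose $M$ with
$$\frac{n^2}M+\frac1\tau\sqrt{\frac nM}\le\delta.$$
Let $\mathrm P$ be uniform on the points $(x_j,y_j)=(j/M,(-1)^j)$, $j\in[M]$.

Let $G$ be the Gram matrix of the $x_j$, and let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$. The assignment $k(\cdot,x_j)\mapsto G^{1/2}e_j$ identifies the span of these functions isometrically with $\mathbb R^M$. Suppose that $\nu$ is supported on the points $(x_j,y_j)$, with masses $\nu_j$. By the representer theorem, $S(\nu)$ lies in this span. It corresponds to the minimizer $v_G(\nu)$ of
$$\sum_j\nu_j\big(1-y_j\langle v,G^{1/2}e_j\rangle\big)_++\lambda\|v\|^2 .$$
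For the identity matrix, the minimizer is
$$v_{\mathrm{Id}}(\nu)=\sum_jy_j\min\{1,\nu_j/(2\lambda)\}\,e_j .$$
By strong convexity, $v_G(\nu)$ is jointly continuous in $(G,\nu)$. Moreover $G\to\mathrm{Id}$ as $\gamma\to\infty$, and $\nu$ ranges over a compact simplex. We can thus fix $\gamma$ so that $\|v_G(\nu)-v_{\mathrm{Id}}(\nu)\|\le\tau\sqrt n$ for all such $\nu$.

Let $j_1,\dots,j_n$ be the indices of the sample points, and put $v=\sum_iy_{j_i}e_{j_i}$. With probability at least $1-n^2/M$ these indices are all different. In that case $v=v_{\mathrm{Id}}(\mathrm P_n)$ and $\|v\|=\sqrt n$. Moreover, with bootstrap probability at least $1-\alpha$,
$$\|v_{\mathrm{Id}}(\mathrm P_n^*)-v\|^2=n-|I|\le\bar qn .$$
Hence $r\le(\sqrt{\bar q}+2\tau)\sqrt n$.

Now fix $\theta\in H$. Projecting $\theta$ onto the span cannot increase its distance from $S(\mathrm P_n)$. So we may assume that $\theta$ is a multiple of a unit vector $h\in\mathbb R^M$. We have $\mathbb E|\langle v,h\rangle|\le n/\sqrt M$. Thus $|\langle v,h\rangle|\le\tau\sqrt n$ except with probability at most $\tau^{-1}\sqrt{n/M}$. Altogether, with probability at least $1-\delta$,
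$$\|S(\mathrm P_n)-\theta\|_H\ge\|v\|-|\langle v,h\rangle|-\tau\sqrt n\ge(1-2\tau)\sqrt n>\kappa r,$$
where the last inequality follows from (9). ∎
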